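# Timely Truck Transportation with Few Speed Changes: Two Sharp Thresholds on a Fixed Route

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a truck that must cover a fixed route by a hard deadline. Its emission rate is a piecewise convex, staircase-shaped function of speed. Recent work lowers emission by changing speed inside road segments, but its plans change speed every mile or two. We ask what happens when only $K$ changes are allowed on the whole trip, and find two sharp thresholds. First, when the pieces of the emission rate are polynomials of fixed degree, a profile with $K+2$ changes that meets the deadline and emits at most $\varepsilon$ more than the $K$-change optimum can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. With $K+1$ changes this is impossible unless P = NP. Second, whenever the $K$-change problem is feasible, some profile with $K+3$ changes meets the deadline and emits no more than that problem's Lagrangian lower bound. An eight-segment route shows that $K+2$ changes do not suffice. Neither threshold grows with the number of segments, gears or injection strategies.

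**Index Terms**—Timely transportation, speed planning, switching constraints, resource augmentation, duality gap

## I. INTRODUCTION

The emission rate of a heavy-duty truck jumps at the speeds where it shifts gear or changes its fuel injection strategy. Su, Zhou, Liu, Xu, Chen and Zeng [1] observe that a constant speed is then suboptimal even on a uniform road segment. They optimize *heterogeneous* profiles, which may change speed inside a segment.

They also report a side effect: their plans change speed as often as every 1.4 to 1.85 miles on average. That is over 500 changes on a 1,000-mile trip. A driver would naturally ask for the best plan with at most $K$ changes.

This budget couples the segments, destroys the convexity on which [1] relies, and makes speed planning NP-hard. Unlike a deadline, however, it can be exceeded slightly at little cost. We therefore ask: *how many extra speed changes restore tractability, and how many close the duality gap?*

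We fix the route, since path planning is NP-hard even without a budget [1], [2]. As in [1], we neglect the time and emission of acceleration. Our **contributions** are as follows.

▷ We show that the threshold for tractability is two, unless P = NP. For polynomial pieces of fixed degree, two extra changes let us match the $K$-change optimum to exponential accuracy in polynomial time (Theorem 2). One extra change does not (Theorem 1).

▷ We show that the threshold for duality is three. In every feasible instance, three extra changes reach the Lagrangian bound of the $K$-change problem (Theorem 3). Two may not (Theorem 4).

▷ We clarify the role of heterogeneous profiles. One heterogeneous segment per trip always suffices (Lemma 2). If none is allowed, speed planning is NP-hard even with unlimited changes (Theorem 1).

## II. RELATED WORK

**Timely truck transportation.** Deng *et al.* [2] study path and speed planning with convex fuel rates, and [1] extends the problem to discontinuous emission rates. Neither limits the number of speed changes.

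**Limited switching.** Zhang, Li and Aydin [3] study the number and cost of speed changes in processor scheduling. Buchheim, Grütering and Meyer [4] develop convex relaxations of switching constraints in optimal control. Severitt and Manns [5] treat integer controls on a grid, with a variation penalty and one resource constraint. They prove NP-hardness and give pseudo-polynomial algorithms.

**Cardinality constraints.** The continuous knapsack problem with a cardinality constraint is NP-hard [6], and Theorem 1 embeds it in a road. The result closest to Theorem 3 is due to Askari, d'Aspremont and El Ghaoui [7]. For a class of $k$-sparse programs with data of rank $r$, they reach the dual bound with $k+r+2$ nonzero entries. Like Aubin and Ekeland [8], they apply the Shapley–Folkman theorem to a separable problem. The number of speed changes is not separable across segments, so that argument does not apply directly.

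**Techniques.** Our dynamic program uses rounding in the manner of Hassin [9]. The additional step is to round deviations from the unbudgeted optimum and then cancel the rounding error in a single window. Patching two Lagrangian solutions along an arc goes back to Berger *et al.* [10]. Balancing two measures on an arc goes back to Stromquist and Woodall [11].

To our knowledge, the two thresholds have not been determined before.

| Work | Restriction | Guarantee |
|---|---|---|
| [1], [2] | None on speed changes | Convex speed planning |
| [5] | Variation penalty on a grid | Exact, pseudo-polynomial |
| [7] | At most $k$ nonzero entries | Dual bound with $k+r+2$ |
| This work | At most $K$ changes, anywhere on a fixed route | Polynomial with $K+2$; dual bound with $K+3$; both sharp |

TABLE I: Comparison with the closest studies.

## III. MODEL AND PROBLEM FORMULATION

### A. Emission Along a Route

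The route $[0,X]$ consists of $M$ consecutive segments, which meet at *junctions*. Segment $e$ has length $D^e$, speed limits $0<r_l^e\le r_u^e$, and emission rate $f^e$.

Following [1], switching speeds divide $[r_l^e,r_u^e]$ into pieces $(s_{k-1},s_k]$, on which $f^e=f_k^e$. We include $r_l^e$ in the first piece. The functions $f_k^e$ are continuous and convex on $[r_l^e,r_u^e]$, and $f_1^e<f_2^e<\cdots$. In particular, $f^e$ is bounded and lower semicontinuous.

We work with the *pace* $p=1/r$. The emission per unit distance at a point $x$ of segment $e$ is $g(x,p)=g^e(p)=p\,f^e(1/p)$.

A *profile* is a step function $p(x)$ that respects the speed limits. We identify profiles that differ at finitely many points. The travel time and emission of a profile are

$$t(p)=\int_0^X p(x)\,dx,\qquad C(p)=\int_0^X g(x,p(x))\,dx,$$

and $J(p)$ is its number of changes. A profile is *homogeneous* if all its changes occur at junctions. Let $\mathcal P_K=\{p:J(p)\le K\}$.

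**Lemma 1.** *$\mathcal P_K$ is compact in $L^1$. On it, $t$ is continuous and $C$ is lower semicontinuous.*

*Proof.* See Appendix VIII-A. □

The next lemma is a standard extreme-point argument.

**Lemma 2.** *Every profile can be replaced by one with at most one change inside a segment on the whole route, without increasing $t$, $C$ or $J$.*

*Proof.* Cut the profile at its changes and at the junctions. Keep the order and paces of the resulting intervals, and treat their lengths as nonnegative variables. Minimize emission subject to $M$ equations fixing the segment lengths and one fixing the travel time. This bounded linear program has an optimal vertex with at most $M+1$ positive variables, and each segment needs one of them. Deleting intervals adds no change. □

Driving the exceptional segment entirely at its faster speed gives a homogeneous profile. Hence, without a budget, heterogeneity saves at most $\max_e D^e(\sup g^e-\min g^e)$ over the best homogeneous profile. The savings of up to 32% in [1] are measured against a homogeneous heuristic. Any part of them above this bound is also available to homogeneous profiles.

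### B. Finite Speed Menus

Our lower bounds use *menu instances*. Such an instance has speeds $s_1<\dots<s_n$. Each segment allows a nonempty range of consecutive menu speeds, at arbitrary rational costs $\gamma_k^e$ per unit distance. These instances fit the model above.

**Lemma 3.** *Given a menu instance, one can construct in polynomial time an instance with constant pieces $f_k^e$, and a number $H$, such that:*

- *every menu profile emits $HX$ plus its menu cost;*
- *rounding speeds up turns any profile into a menu profile without increasing $t$, $C$ or $J$.*

*Proof.* See Appendix VIII-B. □

We omit the constant $HX$ when discussing menu instances.

### C. Problem Formulation

Given a deadline $T$ and a budget $K$, the problem is

$$\mathrm{OPT}_K=\min\{C(p):p\in\mathcal P_K,\ t(p)\le T\}.\tag{1}$$

By Lemma 1, the minimum is attained whenever (1) is feasible. We write $\mathrm{OPT}_K(T)$ when the deadline varies.

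For computational statements, all data are rational and each $f_k^e$ is a polynomial of degree at most a fixed constant. The experiments in [1] use cubics.

A *$c$-augmented algorithm* takes a feasible instance and $\varepsilon\in(0,1)$. In time polynomial in the input size and $\log(1/\varepsilon)$, it returns a profile $q$ with

$$t(q)\le T,\qquad J(q)\le K+c,\qquad C(q)\le \mathrm{OPT}_K+\varepsilon .$$

**Theorem 1.** *Unless P = NP, there is no 1-augmented algorithm. Moreover, minimizing emission over homogeneous profiles that meet the deadline is NP-hard, even without a budget. Both statements hold for emission rates with at most two constant pieces.*

*Proof.* It is NP-hard to decide whether exactly $k$ of the positive integers $a_1,\dots,a_m$ sum to $Z$.

Use the menu paces 2 (slow) and 1 (fast). Item $i$ is a segment of length $a_i$ that allows both. Place a unit segment that allows only the slow pace between consecutive items and at both ends. Slow driving costs 0. Fast driving on item $i$ costs $2-1/a_i$ per unit distance. Set $T=2X-Z$ and $K=2k$.

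Consider a menu profile that meets the deadline with at most $2k+1$ changes. Let $x_i$ be the fraction of item $i$ driven fast. Then $v=\sum_i a_ix_i\ge Z$, and the set $I=\{i:x_i>0\}$ has at most $k$ elements. The cost is $2Z-k+\xi$, where

$$\xi=2(v-Z)+\Big(k-\sum_i x_i\Big)$$

is a sum of two nonnegative terms.

A yes-instance attains $\xi=0$ with $K$ changes. Conversely, suppose $\xi\le\varepsilon:=1/(2\max_i a_i)$. Then $|I|=k$, and

$$0\le\sum_{i\in I}a_i-Z=\sum_{i\in I}a_i(1-x_i)+(v-Z)\le\xi\max_i a_i<1 .$$

So $I$ is a solution. We could therefore decide the instance by running a 1-augmented algorithm for its time bound, rounding its output by Lemma 3, and checking $I$.

For the second statement, let fast driving cost 1 per unit distance. Homogeneity forces $x_i\in\{0,1\}$, so the optimum is $Z$ exactly when some subset sums to $Z$. □

## IV. SPEED PLANNING WITH TWO EXTRA CHANGES

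We construct a 2-augmented algorithm in three steps.

- We compute a reference profile that is almost optimal without a budget (Lemma 4).
- We show that a small timing error can be cancelled by copying the reference on one window (Lemma 5).
- We find a $K$-change profile with a small enough timing error by dynamic programming (Lemma 6 and Theorem 2).

### A. Reference Profile and Repair

For a time price $\lambda\ge0$, define the Lagrangian and the reduced cost by

$$L(p,\lambda)=C(p)+\lambda(t(p)-T),$$

$$R_\lambda(p)=\int_0^X\Big[g(x,p(x))+\lambda p(x)-\min_{\pi}\big(g(x,\pi)+\lambda\pi\big)\Big]dx .$$

Here $\pi$ ranges over the paces allowed at $x$. The integrand is nonnegative, and $L(p,\lambda)-R_\lambda(p)$ does not depend on $p$.

**Lemma 4.** *Given a feasible instance and $\eta\in(0,1)$, one can compute a rational $\lambda\ge0$ and a rational profile $u$, with at most one change inside a segment, such that*

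$$t(u)\le T,\qquad \lambda(T-t(u))=0,\qquad R_\lambda(u)\le\eta .$$

*The running time is polynomial in the input size and $\log(1/\eta)$.*

*Proof.* See Appendix VIII-D. □

Fix these $\lambda$ and $u$. Put $w_0=T-t(u)$ and $N=K+M+2$.

A *plan* is a profile $p$ together with a wait $w\ge0$ at the destination. Define

$$\Phi(p,w)=L(p,\lambda)+\lambda w,$$

$$A(p,w)=\int(p-u)^++(w-w_0)^+,\qquad B(p,w)=\int(u-p)^++(w_0-w)^+ .$$

Thus $A$ is the time lost and $B$ the time gained relative to the reference. Their difference is the timing error:

$$A-B=t(p)+w-T.$$

When this error is zero, $\Phi(p,w)=C(p)$.

**Lemma 5.** *Suppose $J(p)\le K$ and*

$$N\,|A-B|\le\max\{A,B\}.\tag{2}$$

*Then one can construct a profile $q$ with $t(q)\le T$, $J(q)\le K+2$ and $C(q)\le\Phi(p,w)+\eta$.*

*Proof.* Let $\sigma=A-B$. If $\sigma=0$, take $q=p$.

Otherwise, cut the route at the junctions and at the changes of $p$ and $u$. This gives at most $N-1$ cells, on each of which $p-u$ is constant. So $\sigma$ is a sum of at most $N$ terms: the integrals of $p-u$ over the cells, and $w-w_0$. The terms with the sign of $\sigma$ have total magnitude $\max\{A,B\}$. By (2), one of them has magnitude at least $|\sigma|$.

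Suppose this term belongs to a cell. Choose a subinterval of the cell on which $\int(p-u)=\sigma$, and replace $p$ by $u$ there. This adds at most two changes. The integrand of $R_\lambda$ is nonnegative, so $\Phi$ rises by at most $R_\lambda(u)\le\eta$.

Suppose instead that the term is $w-w_0$. Replace $w$ by $w-\sigma$, which lies between $w$ and $w_0$. If $\sigma>0$, then $\Phi$ does not rise. If $\sigma<0$, then $w_0>0$, so $\lambda=0$ and $\Phi$ is unchanged.

In both cases the new plan has zero timing error. Its profile therefore meets the deadline and emits exactly the new value of $\Phi$. □

### B. The Algorithm

A *block of order $k\in\{1,2\}$* is a profile on a range of consecutive whole segments, with at most $k-1$ changes. Its *cost* is $\int(g+\lambda p)$ over that range. The cost of a wait $w$ is $\lambda w$. Blocks and waits are called *parts*.

The quantities $A$ and $B$ are additive over parts, and the costs of the parts sum to $\Phi+\lambda T$. Given $\delta>0$, a part has *label* $(a,b)$ if its contributions satisfy

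$$a\delta\le A\le(a+1)\delta,\qquad b\delta\le B\le(b+1)\delta .\tag{3}$$

**Lemma 6.** *Given a range, an order and a label, one can decide whether a block of this type exists. If so, one can find a rational block of that range and order with*

$$|A-a\delta|\le2\delta,\qquad |B-b\delta|\le2\delta,\tag{4}$$

*whose cost exceeds that of every block of this type by at most $\eta$. The running time is polynomial in the bit sizes of the instance, the label, $u$, $\lambda$, $\delta$ and $\eta$.*

*Proof.* See Appendix VIII-C. □

Call this block the *representative* of its type. The representative of a wait label is the smallest wait with that label, if there is one. It also satisfies (4).

For a fixed $\delta$, we run a dynamic program with states $(j,k,a,b)$, where

$$0\le j\le M,\qquad 0\le k\le K+1,\qquad 0\le a,b\le18N^2 .$$

A state stores the cheapest choice of one representative wait and representative blocks covering segments $1,\dots,j$, with total order $k$ and label sum $(a,b)$. The waits initialize the states with $j=k=0$, and each transition appends one block. Every plan stored with $j=M$ has at most $K$ changes.

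**Algorithm 1: Round and Repair**

1. Set $\eta=\varepsilon/(M+1)$. Compute $\lambda$ and $u$ by Lemma 4.
2. If $J(u)\le K+2$, return $u$.
3. Let $\ell$ be the length of the shortest maximal constant interval of $u$. Let $d$ be the smallest absolute jump of $u$.
4. For $i=0,\dots,\lceil\log_2(4T/(\ell d))\rceil$, run the dynamic program with $\delta=2^{-i}T/(9N^2)$.
5. Apply Lemma 5 to every stored plan that has $j=M$ and satisfies (2). Return the resulting profile of least emission.

**Theorem 2.** *For rational instances with polynomial pieces of fixed degree, Algorithm 1 is a 2-augmented algorithm.*

*Proof.* Let $p^*$ be optimal for (1), with at most one change inside a segment (Lemma 2). Put $w^*=T-t(p^*)$, so that $\Phi(p^*,w^*)=\mathrm{OPT}_K$.

Up to an additive constant, $\Phi(p,w)$ equals $R_\lambda(p)+\lambda w$. This expression is nonnegative, and it is at most $\eta$ at $(u,w_0)$. Hence $C(u)\le\mathrm{OPT}_K+\eta$, which justifies Step 2. Assume from now on that $J(u)>K+2$.

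*Choice of scale.* The plan $(p^*,w^*)$ has zero timing error, so its values of $A$ and $B$ coincide. Call their common value $s$. Then $s\le t(p^*)+w^*=T$.

The open intervals of radius $\ell/2$ around the changes of $u$ are disjoint, and there are more than $K$ of them. So $p^*$ is constant on one of them, which gives

$$2s\ge\int|p^*-u|\ge\ell d/2 .$$

Consequently some $\delta$ in Step 4 satisfies

$$9N^2\delta\le s<18N^2\delta .\tag{5}$$

*Comparison with the optimum.* Fix this $\delta$. Cut $p^*$ at those of its changes that lie on junctions. This gives at most $M$ blocks, of total order $J(p^*)+1\le K+1$. Label each block, and the wait $w^*$, by $(\lfloor A/\delta\rfloor,\lfloor B/\delta\rfloor)$. The label sum $(a,b)$ satisfies

$$s-N\delta\le a\delta\le s,\qquad s-N\delta\le b\delta\le s .$$

By (5), the corresponding state belongs to the dynamic program.

Replacing each part by its representative gives a candidate for that state. Hence the plan $(p,w)$ stored there satisfies

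$$\Phi(p,w)\le\mathrm{OPT}_K+M\eta .$$

It has at most $N$ parts. By (4), its values of $A$ and $B$ are both within $3N\delta$ of $s$. Therefore

$$N|A-B|\le6N^2\delta\le s-3N\delta\le A .$$

So (2) holds, and Step 5 produces a profile of emission at most $\mathrm{OPT}_K+(M+1)\eta=\mathrm{OPT}_K+\varepsilon$. Every profile produced in Step 5 meets the deadline with at most $K+2$ changes.

*Time complexity.* After Step 2 we have $K+2<J(u)\le M$, so $N<2M$. The profile $u$ has polynomial bit size, so Step 4 tries polynomially many scales. Each takes $O(M^6)$ calls to Lemma 6 and $O(M^{11})$ transitions. □

The exponent is large. Algorithm 1 locates the complexity threshold, and we make no claim about its practical speed.

## V. CLOSING THE DUALITY GAP WITH THREE EXTRA CHANGES

This section does not require polynomial pieces. It uses only that the emission rates are bounded and lower semicontinuous.

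### A. Lagrangian Relaxation and Dual Problem

We relax the deadline as in [1] and keep the budget:

$$h(\lambda)=\min_{p\in\mathcal P_K}L(p,\lambda),\qquad \mathrm{DUAL}_K=\sup_{\lambda\ge0}h(\lambda).$$

Weak duality gives $\mathrm{DUAL}_K\le\mathrm{OPT}_K$.

**Lemma 7.** *Suppose (1) is feasible and $\mathrm{DUAL}_K<\mathrm{OPT}_K$. Then $h$ has a maximizer $\lambda^*$, and $L(\cdot,\lambda^*)$ has minimizers $P,P'\in\mathcal P_K$ with $t(P)\le T\le t(P')$.*

*Proof.* See Appendix VIII-E. □

We shall splice two such minimizers using the following consequence of the mountain climbing theorem.

**Lemma 8.** *Let $\varphi,\theta:\mathbb R\to\mathbb R$ be continuous, with $\varphi(x+X)=\varphi(x)$ and $\theta(x+X)=\theta(x)+\Theta$, where $\Theta\ge0$. For every $z\in[0,\Theta]$ there are $a\le b\le a+X$ with*

$$\varphi(b)=\varphi(a),\qquad\theta(b)-\theta(a)=z .$$

*Proof.* See Appendix VIII-F. □

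### B. Performance Guarantee

A splice of two $K$-change profiles can have about $2K$ changes, because it may inherit the busy half of each. We avoid this by splicing a *closest* pair of minimizers.

**Theorem 3.** *If (1) is feasible, then*

$$\mathrm{OPT}_{K+3}\le\mathrm{DUAL}_K\le\mathrm{OPT}_K .$$

*Proof.* We may assume $\mathrm{DUAL}_K<\mathrm{OPT}_K$. Take $\lambda^*$ from Lemma 7. By Lemma 1, the set $\mathcal Q$ of minimizers of $L(\cdot,\lambda^*)$ on $\mathcal P_K$ is compact. Among the pairs $P,P'\in\mathcal Q$ with $t(P)\le T\le t(P')$, choose one that minimizes $\|P-P'\|_1$.

For $x\in[0,X]$, put

$$\theta(x)=\int_0^x(P'-P),\qquad \varphi(x)=\int_0^x\big[g(y,P'(y))-g(y,P(y))\big]dy+\lambda^*\theta(x).$$

Since $P$ and $P'$ are both minimizers, $\varphi(X)=\varphi(0)=0$. Extend the two functions to $\mathbb R$ as in Lemma 8, with $\Theta=t(P')-t(P)$. Apply that lemma with $z=T-t(P)$.

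Let $S$ be the arc $[a,b]$ taken modulo $X$. Let $q$ follow $P'$ on $S$ and $P$ elsewhere. Let $\bar q=P+P'-q$ be the opposite splice. Then

$$t(q)=T,\qquad L(q,\lambda^*)=L(\bar q,\lambda^*)=\mathrm{DUAL}_K .$$

In particular, $C(q)=\mathrm{DUAL}_K$. It remains to show that $J(q)\le K+3$.

Near any point other than the two ends of $S$, the profiles $q,\bar q$ agree with $P,P'$ in some order. Each end contributes at most one change to each splice. Hence

$$J(q)+J(\bar q)\le J(P)+J(P')+4\le2K+4 .$$

Suppose $J(q)\ge K+4$. Then $J(\bar q)\le K$, so $\bar q\in\mathcal Q$. Moreover, $\bar q$ is neither $P$ nor $P'$, since otherwise $q$ would be the other one and would have at most $K$ changes. As

$$\|P-\bar q\|_1+\|\bar q-P'\|_1=\|P-P'\|_1,$$

both distances on the left are strictly smaller than the one on the right.

If $t(\bar q)\le T$, the pair $(\bar q,P')$ contradicts our choice. Otherwise the pair $(P,\bar q)$ does. □

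Proposition 1 of [1] states that the minimum emission on a segment is convex in the travel time. Under a budget, convexity survives on the whole route up to three changes.

**Corollary 1.** *If (1) is feasible for deadlines $T_1$ and $T_2$, then for every $\beta\in[0,1]$,*

$$\mathrm{OPT}_{K+3}\big(\beta T_1+(1-\beta)T_2\big)\le\beta\,\mathrm{OPT}_K(T_1)+(1-\beta)\,\mathrm{OPT}_K(T_2).$$

*Proof.* Let $p_1,p_2$ be the two optimal profiles, and set $T=\beta T_1+(1-\beta)T_2$. Problem (1) is feasible for $T$. For every $\lambda\ge0$,

$$h(\lambda)\le\beta L(p_1,\lambda)+(1-\beta)L(p_2,\lambda)\le\beta C(p_1)+(1-\beta)C(p_2).$$

Apply Theorem 3. □

## VI. A WORST-CASE STUDY

### A. Setup

Consider the menu instance in Table II, with $K=1$ and $T=16$.

| Segment | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Length | 1 | 1 | 1 | 1 | 1 | 1/2 | 1/2 | 1 |
| Pace 3 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | – |
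| Pace 2 | 1 | 1 | 8 | 1 | 1 | 12 | 12 | – |
| Pace 1 | – | – | – | – | – | 1 | 8 | 0 |

TABLE II: Cost of driving a whole segment at each pace. A dash marks a pace outside the speed limits.

### B. Two Extra Changes Are Not Enough

**Theorem 4.** *In this instance, $\mathrm{DUAL}_1\le9$ and $\mathrm{OPT}_3\ge10$. Neither Theorem 3 nor Corollary 1 holds with $K+2$ in place of $K+3$.*

*Proof.* The slowest menu profile has time 19 and cost 0. The fastest has time 12 and cost 21. Each has one change. With weights $4/7$ and $3/7$, their average time is 16 and their average cost is 9. Thus $\mathrm{DUAL}_1\le9$, and the corresponding right side of Corollary 1 is also at most 9.

For the lower bound, Lemma 3 lets us restrict attention to menu profiles with at most three changes.

*Profiles that avoid pace 2 on segments 6 and 7.* For $e\le7$, let $x_e$ be the fraction of segment $e$ driven at its fastest allowed pace, and put $v=\sum_{e\le7}x_e$. The travel time is $19-v$, and the cost is $v+7(x_3+x_7)$. We claim that

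$$x_3+x_7\ge\min\{1,\,v-2\}.\tag{6}$$

We may assume $x_3<1$, $x_7<1$ and $v>2$. Then pace 3 occurs on segments 3 and 7, and pace 2 occurs somewhere on segments 1–5. The trip ends at pace 1.

If pace 1 were ever followed by pace 3, the pace sequence would contain 2 and 3 in some order, followed by $1,3,1$. That needs four changes. So pace 1 occupies a final interval, and $x_6=0$.

If pace 2 occupied two separated intervals, the sequence would contain $2,3,2,3,1$, again with four changes. So it occupies a single interval. This interval does not cover segment 3, so its length is at most $2+x_3$. Hence $v\le2+x_3+x_7$, which proves (6).

The cost is therefore at least $\min\{v+7,\,8v-14\}$.

*General profiles that meet the deadline.* Let $z$ be the sum of the fractions of segments 6 and 7 driven at pace 2. If $z\ge1$, the cost is at least 12.

Otherwise, each of these two segments also contains another pace. Absorb each of their pace-2 intervals into an adjacent interval of the same segment. This adds no change, adds at most $z/2$ to the travel time, and lowers the cost by at least $12z-8z=4z$.

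The new profile has $v\ge3-z/2$, so it costs at least $10-4z$ by the first case. The original profile therefore costs at least 10. □

With a fourth change, the truck can drive segments 4, 5 and 6 at their fastest paces and meet the deadline at cost 3.

## VII. CONCLUSION

We studied minimum-emission speed planning on a fixed route with a deadline and at most $K$ speed changes. For polynomial pieces of fixed degree, two extra changes make the problem tractable, and one does not unless P = NP. Three extra changes reach the Lagrangian bound in every feasible instance, and two may not. Both positive results rely on the freedom to change speed inside a segment.

It remains open to find a practical 2-augmented algorithm, and to determine the thresholds when fuel is constrained together with time.

## REFERENCES

[1] J. Su, R. Zhou, Q. Liu, W. Xu, M. Chen, and H. Zeng, "Minimizing emission for timely heavy-duty truck transportation." Preliminary version in *Proc. ACM BuildSys*, 2020.

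[2] L. Deng, M. H. Hajiesmaili, M. Chen, and H. Zeng, "Energy-efficient timely transportation of long-haul heavy-duty trucks," *IEEE Trans. Intell. Transp. Syst.*, vol. 19, no. 7, 2018.

[3] Z. Zhang, F. Li, and H. Aydin, "Optimal speed scaling algorithms under speed change constraints," in *Proc. IEEE HPCC*, 2011.

[4] C. Buchheim, A. Grütering, and C. Meyer, "Parabolic optimal control problems with combinatorial switching constraints, Part I: Convex relaxations," arXiv:2203.07121.

[5] M. Severitt and P. Manns, "Efficient solution of discrete subproblems arising in integer optimal control with total variation regularization," arXiv:2206.01642.

[6] I. R. de Farias Jr. and G. L. Nemhauser, "A polyhedral study of the cardinality constrained knapsack problem," *Math. Program.*, vol. 96, 2003.

[7] A. Askari, A. d'Aspremont, and L. El Ghaoui, "Approximation bounds for sparse programs," arXiv:2102.06742.

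[8] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, 1976.

[9] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.*, vol. 17, 1992.

[10] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer, "Budgeted matching and budgeted matroid intersection via the gasoline puzzle," *Math. Program.*, vol. 128, 2011.

[11] W. Stromquist and D. R. Woodall, "Sets on which several measures agree," *J. Math. Anal. Appl.*, vol. 108, 1985.

[12] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, vol. 13, 1992.

[13] T. Keleti, "The mountain climbers' problem," *Proc. Amer. Math. Soc.*, vol. 117, 1993.

## VIII. APPENDIX

### A. Proof of Lemma 1

Describe a profile in $\mathcal P_K$ by $K$ weakly increasing positions and $K+1$ paces. These parameters are bounded, so every sequence has a subsequence along which they converge. The profiles then converge almost everywhere and in $L^1$ to a step function with at most $K$ changes. The limit respects the speed limits, since these are closed conditions.

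Continuity of $t$ is immediate. Lower semicontinuity of $C$ follows from Fatou's lemma, as each $g^e$ is bounded and lower semicontinuous. □

### B. Proof of Lemma 3

Put $s_0=s_1/2$. For a segment that allows $s_i,\dots,s_j$, set $r_l^e=(s_{i-1}+s_i)/2$ and $r_u^e=s_j$. Let $f^e=s_k(H+\gamma_k^e)$ on the allowed part of $(s_{k-1},s_k]$.

For a sufficiently large $H$ of polynomial bit size, these constants are positive and strictly increasing in $k$. The emission per unit distance at speed $s_k$ is $H+\gamma_k^e$.

Rounding a speed up to the next menu speed respects the limits, keeps the emission rate, and does not lengthen the travel time. The rounding rule is the same on every segment, so it adds no change. □

### C. Proof of Lemma 6

We use the following fact [12]: satisfiability of a system of rational polynomial inequalities, of fixed degree in a fixed number of real variables, is decidable in polynomial time.

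Describe a block by its paces $p_1,p_2$ and the position $y$ of its change. For order 1, only $p_1$ is needed. Divide each pace axis at the values of $u$ and at the reciprocals of all speed limits and switching speeds. Divide the position axis at the junctions and at the changes of $u$. This partitions the parameter space into polynomially many relatively open boxes, including boxes of lower dimension.

On each box, either all blocks respect the speed limits or none does. Discard the boxes of the second kind. On each remaining box, the cost, $A$ and $B$ are given by polynomials of fixed degree in $p_1,p_2,1/p_1,1/p_2,y$.

On the closure of such a box, the blocks still respect the limits. The formulas for $A$ and $B$ remain exact by continuity. The cost formula is an upper bound on the true cost by lower semicontinuity. Every block lies in some box on which all three formulas are exact. It therefore suffices to minimize the cost formula subject to (3) on each closed box, and take the best result.

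Paces are bounded away from zero. So we may clear denominators, and the formulas have bounds and Lipschitz constants of polynomial bit size. On each closed box, proceed as follows.

1. Test whether (3) is satisfiable. If not, skip the box.
2. By bisection, find a cost threshold that is satisfiable together with (3) and lies within $\eta/2$ of the minimum.
3. Halve the box repeatedly along its longest side, keeping a half in which (3) and the threshold are jointly satisfiable. Stop when each formula varies by at most $\min\{\eta/2,\delta\}$ on the box.

This takes polynomially many tests. Any corner of the final box is rational and satisfies (4), and its cost formula is at most $\eta$ above the minimum. □

### D. Proof of Lemma 4

Apply the procedure of Appendix VIII-C to single segments, with order 1 and without $u$ or (3). For any rational $\lambda\ge0$, it yields a homogeneous rational profile $u_\lambda$ with $R_\lambda(u_\lambda)\le\eta/3$. If $t(u_0)\le T$, take $\lambda=0$ and $u=u_0$.

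Otherwise, let $\pi^e=1/r_u^e$. The function $g^e$ is Lipschitz on the pace interval of its last piece, which starts at $\pi^e$, and it is bounded elsewhere. We can therefore compute $\Lambda>0$ of polynomial bit size such that

$$g^e(\pi^e)-g^e(\pi)\le\Lambda(\pi-\pi^e)$$

for every $e$ and every allowed pace $\pi$. The fastest profile then has $R_\Lambda=0$, and we take it as $u_\Lambda$. It meets the deadline because the instance is feasible.

Bisect $[0,\Lambda]$, maintaining $\lambda_1<\lambda_2$ with $t(u_{\lambda_1})>T\ge t(u_{\lambda_2})$. Stop when $(\lambda_2-\lambda_1)\sum_eD^e/r_l^e\le\eta/3$. The minimum in the definition of $R_\lambda$ is nondecreasing in $\lambda$, so

$$R_{\lambda_2}(u_{\lambda_1})\le R_{\lambda_1}(u_{\lambda_1})+(\lambda_2-\lambda_1)\,t(u_{\lambda_1})\le2\eta/3 .$$

Let $u$ follow $u_{\lambda_1}$ up to a point $y$ and $u_{\lambda_2}$ afterwards. Its travel time is continuous and piecewise linear in $y$, so we can choose a rational $y$ with $t(u)=T$. With $\lambda=\lambda_2$, nonnegativity of the integrand gives

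$$R_\lambda(u)\le R_\lambda(u_{\lambda_1})+R_\lambda(u_{\lambda_2})\le\eta .\qquad\square$$

### E. Proof of Lemma 7

The function $h$ is finite and Lipschitz, because $C$ and $t$ are bounded. Let $p_\lambda$ attain $h(\lambda)$, and let $t_{\min}=\min_{\mathcal P_K}t\le T$.

Suppose $t_{\min}=T$. Then $t(p_\lambda)\ge T$ and

$$C(p_\lambda)+\lambda(t(p_\lambda)-T)\le\mathrm{DUAL}_K .$$

So $t(p_\lambda)\to T$ as $\lambda\to\infty$. By Lemma 1, a limit point is feasible and emits at most $\mathrm{DUAL}_K$, contrary to the hypothesis.

Hence $t_{\min}<T$. Then $h(\lambda)\to-\infty$, so $h$ has a maximizer $\lambda^*$. From $L(p_\lambda,\lambda)\le h(\lambda^*)\le L(p_\lambda,\lambda^*)$ we obtain

$$(\lambda-\lambda^*)(t(p_\lambda)-T)\le0 .$$

By Lemma 1 and continuity of $h$, every limit point of $p_\lambda$ as $\lambda\to\lambda^*$ minimizes $L(\cdot,\lambda^*)$.

Approaching $\lambda^*$ from above gives a minimizer $P$ with $t(P)\le T$. If $\lambda^*=0$, then $C(P)=\mathrm{DUAL}_K$, again a contradiction. So $\lambda^*>0$, and approaching from below gives $P'$. □

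### F. Proof of Lemma 8

We use the mountain climbing theorem [13]. Let $F,G:[0,1]\to[0,1]$ be continuous, fix 0 and 1, and be constant on no interval. Then there are continuous $\alpha,\beta:[0,1]\to[0,1]$, fixing 0 and 1, with $F\circ\alpha=G\circ\beta$.

First suppose that $\varphi$ is constant on no interval. Let $x_0$ be a minimum point of $\varphi$, and let $x_1\in(x_0,x_0+X)$ be a maximum point. After rescaling, apply the theorem to $\varphi$ on $[x_0,x_1]$ and to $\varphi$ traversed backwards from $x_0$ to $x_1-X$. We obtain continuous paths

$$a(\tau)\in[x_1-X,x_0],\qquad b(\tau)\in[x_0,x_1],\qquad \varphi(a(\tau))=\varphi(b(\tau)).$$

They start with $a=b$ and end with $b=a+X$. So $\theta(b)-\theta(a)$ moves continuously from 0 to $\Theta$, and takes the value $z$.

In general, approximate $\varphi$ uniformly by periodic piecewise linear functions with no flat piece. Translate each resulting pair $(a,b)$ by a multiple of $X$ so that $a\in[0,X]$. Any limit point of these pairs has the required properties. □
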